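# Conservative Iterates at a Fixed Learning Rate, with Consequences for Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charles and Rush showed that federated averaging is gradient descent on a surrogate loss if each client's $k$-step update is a gradient field. We characterize this hypothesis for analytic losses, at one fixed learning rate and one fixed $k\ge2$. If the gradient descent map has a fixed point with positive definite Jacobian, then conservatism of its $k$-th iterate forces conservatism of every iterate. At a non-degenerate minimizer, for all but finitely many stable learning rates, we give a necessary and sufficient normal form: the map is linearized by the gradient of a function whose Taylor terms have commuting Hessians. This yields a formula for the surrogate loss and new admissible clients, including one that is admissible at an isolated learning rate. For logistic regression, the hypothesis holds exactly when any two examples are parallel or orthogonal. For fields that are only smooth, every pattern of conservative and non-conservative iterates occurs.

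## 1. Introduction

This paper is about the gradient descent map $V=I-\gamma\nabla f$ of a function $f:\mathbb R^n\to\mathbb R$. The map $V$ is a gradient field, or *conservative*, but its iterates usually are not. Charles and Rush (2021) showed that when they are, federated averaging can be analyzed as a centralized method. We determine when this happens.

**Notation.** We write $V^k$ for the $k$-fold composition of $V$, $J(V)$ for its Jacobian, and $[A,B]=AB-BA$. Smooth means $C^\infty$, and analytic means real analytic. A $C^1$ field on $\mathbb R^n$ is conservative exactly when its Jacobian is symmetric. For an analytic field, symmetry on one nonempty open set suffices. By the chain rule,
$$J(V^k)(x)=A_{k-1}\cdots A_1A_0,\qquad A_j:=J(V)(V^j(x)).\tag{1}$$

**Summary.** We use the terminology of Charles and Rush (2021).

**Definition 1.** Call a field *$k$-conservative* when its $k$-th iterate is a gradient, and *$\infty$-conservative* when all its iterates are.

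Charles and Rush show that $I-\gamma\nabla f$ is $\infty$-conservative for quadratics, sums of univariate functions, and generalized linear models with orthogonal data. They leave open the structure of the whole class and its dependence on $k$.

**Question 1.** If $V$ is $k$-conservative for one $k\ge2$, is it $\infty$-conservative?

**Question 2.** Given $\gamma$ and $k$, for which $f$ is $V$ $k$-conservative?

Our two main results address these questions for analytic $f$. Theorem 4 answers Question 1 positively whenever $f$ has a critical point at which $\gamma\nabla^2f\prec I$. It needs no convexity, and the critical point may be degenerate. Theorem 8 answers Question 2 by a normal form whenever $f$ has a non-degenerate local minimizer, for all but finitely many stable learning rates. Together they turn the sufficient condition of Charles and Rush into a characterization (Theorem 12).

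**Commuting Hessians.** A product of two symmetric matrices is symmetric exactly when they commute, so (1) ties both questions to commutation of Hessians along orbits. Frisch et al. (2012) used this link in continuous time, for flows whose map between *every* pair of times is a gradient. They also built examples from homogeneous polynomials with commuting Hessians, and we borrow that idea. Our task is the converse, with information about only two times, $1$ and $k$. The difficulty is that a symmetric product of three or more symmetric matrices, such as $ABA$, need not have commuting factors.

## 2. Federated Averaging and Surrogate Losses

Consider clients $c=1,\dots,C$ with losses $f_c$ and positive weights $\omega_c$ summing to one. We study deterministic, full-participation FedAvg (McMahan et al., 2017), with a server learning rate $\eta$ as in Reddi et al. (2021). Client $c$ takes $k_c$ gradient steps from the server model, and the server averages the displacements. With $V_c=I-\gamma\nabla f_c$,
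$$x_{t+1}=x_t-\eta V_s(x_t),\qquad V_s=\sum_{c=1}^C\omega_c\,(I-V_c^{k_c}).\tag{2}$$

If each $V_c$ is $k_c$-conservative, then $V_s=\nabla f_s$ for a *surrogate loss* $f_s$, and (2) is gradient descent on $f_s$. This is due to Charles and Konečný (2021) for quadratics and to Charles and Rush (2021, Theorem 11) in general.

The hypothesis involves only the learning rate that the clients use. We therefore keep $\gamma$ fixed throughout. As the next section shows, this admits losses that a condition over a range of learning rates would exclude.

## 3. New Examples and Non-Examples

**Moreau Envelopes.** For a differentiable convex $w:\mathbb R^n\to\mathbb R$, let
$$M_w(x)=\min_y\ \big\{w(y)+\tfrac12\|x-y\|^2\big\}.$$
The minimizer $y$ is the unique solution of $x=y+\nabla w(y)$. The function $M_w$ is convex, and its gradient $\nabla M_w(x)=\nabla w(y)$ is $1$-Lipschitz (Moreau, 1965). If $w$ is a polynomial, then $M_w$ is analytic.

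**Theorem 2.** *Let $w$ be convex, differentiable and positively homogeneous of degree $d>2$. Let $f=aM_w+\frac b2\|\cdot\|^2$ with $0<a<(d-2)b$. Define $\lambda\in(0,1)$ and $\gamma$ by*
$$\frac{\lambda-\lambda^{d-1}}{1-\lambda}=\frac ab,\qquad\gamma=\frac{1-\lambda}{b}.$$
*Then $V=I-\gamma\nabla f$ is $\infty$-conservative, and*
$$I-V^k=\nabla\Big(\tfrac12(1-\lambda^k)\|\cdot\|^2+(\lambda^k-\lambda^{k(d-1)})M_w\Big).\tag{3}$$

*Proof.* The function $\lambda-\lambda^{d-1}$ is strictly concave and vanishes at $1$. The displayed ratio therefore increases from $0$ to $d-2$, so $\lambda$ is well defined. For $x=y+\nabla w(y)$,
$$V(x)=\lambda x-(\lambda-\lambda^{d-1})\nabla w(y)=\lambda y+\nabla w(\lambda y).$$
Thus $V$ acts on $y$ as multiplication by $\lambda$. Hence $V^k(x)=\lambda^ky+\lambda^{k(d-1)}\nabla w(y)$, which is (3). ∎

One may take $w(y)=\sum_i\langle y,z_i\rangle^4$ with arbitrary data $z_i$. The orbits are time samples of what Frisch et al. (2012) call a Zeldovich-type flow, and homogeneity makes that flow autonomous. Appendix A.1 gives a loss of this form that is $\infty$-conservative at $\gamma=1/2$, but is not $k$-conservative for any $k\ge2$ at any other $\gamma\in(0,1)$.

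### 3.1 Generalized Linear Models

Charles and Rush (2021, Section 3.1) ask whether $f(x)=\sum_i\sigma(\langle x,z_i\rangle)$ can have an $\infty$-conservative gradient without admitting a representation with orthogonal $z_i$.

It can. Three planar unit vectors at mutual angles $2\pi/3$, with $\sigma(t)=t^4$, give $f=\frac98\|x\|^4$. Every iterate of $\nabla f$ has the form $c\|x\|^{2m}x$ and is conservative. Yet $\partial_1\partial_2f\not\equiv0$ in every orthonormal basis.

For the logistic loss, their sufficient condition is necessary, apart from repeated directions.

**Theorem 3.** *Let $f(x)=\sum_{i=1}^m\ln(1+e^{-\langle x,z_i\rangle})+\frac\rho2\|x\|^2$ with $\rho\ge0$. Let $V=\nabla f$, or $V=I-\gamma\nabla f$ with $\gamma\ne0$, and fix $k\ge2$. Then $V$ is $k$-conservative if and only if any two of the $z_i$ are parallel or orthogonal.*

The proof follows complex orbits of $V$ into the poles of the logistic function. It is given in Appendix B.1.

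## 4. Analytic $k$-Conservative Vector Fields

**Theorem 4.** *Let $V$ be an analytic conservative field on $\mathbb R^n$, with a fixed point at which $J(V)$ is positive definite. If $V$ is $k$-conservative for some $k\ge2$, then it is $\infty$-conservative.*

In particular, suppose $f$ is analytic and has a critical point where $\gamma\nabla^2f\prec I$, with $\gamma>0$. For every $k\ge2$, $k$-conservatism of $I-\gamma\nabla f$ is then equivalent to the single identity
$$\big[\nabla^2f(x),\ \nabla^2f(x-\gamma\nabla f(x))\big]=0\quad\text{for all }x.\tag{4}$$

We must exclude products like $ABA$, in which eigenvectors turn and then turn back. To do so, we regard $J(V)$ as one matrix over an ordered field. There, successive rotations of the eigenvectors have the same direction to leading order, so they cannot cancel.

In an ordered field containing $\mathbb R$, write $g=O(h)$ if $|g|\le c|h|$ for some real $c>0$. Write $g=o(h)$ if this holds for every real $c>0$, and $g\asymp h$ if $g=O(h)$ and $h=O(g)$. For matrices, $O$ and $o$ are read entrywise.

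We use two standard facts (Bochnak et al., 1998). An order-preserving automorphism of an ordered field extends to its real closure, by uniqueness of that closure. The spectral theorem for symmetric matrices holds over every real closed field, by the Tarski–Seidenberg principle.

**Lemma 5.** *Let $\mathbb K\supseteq\mathbb R$ be real closed. Let $\tau$ be an order-preserving automorphism of $\mathbb K$ that fixes $\mathbb R$ and satisfies $\tau g\asymp g$ for all $g$. Let $A$ be a symmetric matrix over $\mathbb K$ whose eigenvalues are positive and $\asymp1$. If $(\tau^{k-1}A)\cdots(\tau A)A$ is symmetric for some $k\ge2$, then $\tau$ fixes every spectral projection of $A$.*

The proof is in Appendix B.2.

*Proof of Theorem 4.* After a translation and an orthogonal change of coordinates, $V(0)=0$ and $J(V)(0)=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with all $\lambda_i>0$.

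Order monomials by total degree, breaking ties lexicographically. The *leading term* of a nonzero power series is its term with the smallest monomial. Let $\mathbb F$ be the fraction field of $\mathbb R[[x_1,\dots,x_n]]$. Declare a fraction positive when its numerator and denominator have leading coefficients of the same sign. This makes $\mathbb F$ an ordered field.

The automorphism $\tau g=g\circ V$ changes a leading term $cx^m$ into $c\lambda^mx^m$, where $\lambda^m=\prod_i\lambda_i^{m_i}>0$. So $\tau$ preserves the order, and $\tau g\asymp g$ on $\mathbb F$.

Extend $\tau$ to the real closure $\mathbb K$. A nonzero $g\in\mathbb K$ satisfies a nontrivial equation $\sum_ic_ig^i=0$ over $\mathbb F$. The two terms of largest absolute value are within a real factor of each other. Hence $g^r\asymp h$ for some $r\ge1$ and $h\in\mathbb F$. Then $(\tau g)^r\asymp\tau h\asymp h\asymp g^r$, so $\tau g\asymp g$.

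Let $A$ be the Taylor series of $J(V)$. Since $A=\Lambda+o(1)$, its eigenvalues are positive and $\asymp1$. By (1), Lemma 5 applies. All the matrices $\tau^jA$ therefore have the same spectral projections, and they commute. So every $J(V^j)$ has a symmetric Taylor series, and by analyticity it is symmetric on $\mathbb R^n$. ∎

Positive definiteness cannot be weakened to invertibility (Appendix A.2). Analyticity is also essential. The next result shows that, for smooth fields, there are no implications at all between different values of $k$. This settles the first open question of Charles and Rush (2021, Section 4).

**Proposition 6.** *Let $n\ge2$ and let $S$ be any set of positive integers. Some smooth field $V$ on $\mathbb R^n$ is $k$-conservative exactly for $k\in S$. If $1\in S$, we may take $V=I-\nabla f$ with $\frac14I\preceq\nabla^2f\preceq\frac34I$.*

*Proof.* For positive integers $j\notin S$, choose closed balls $B_j$ in pairwise disjoint open cones. Make them small enough that the dilates $2^iB_j$, $i\in\mathbb Z$, are disjoint. Then rescale so that $2^{-j}B_j$ lies outside the ball of radius $j$.

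Choose a smooth $b_j$ supported in $B_j\cup2^{-j}B_j$, with $\|\nabla^2b_j\|\le1/5$, whose Hessians at the two centers do not commute. The sum $\psi=\frac12\|y\|^2+\sum_jb_j$ is locally finite, and $\nabla\psi$ is a diffeomorphism. Define $V$ by $V(\nabla\psi(y))=\nabla\psi(y/2)$. Then
$$J(V^k)(\nabla\psi(y))=2^{-k}\,\nabla^2\psi(2^{-k}y)\,\nabla^2\psi(y)^{-1}.$$
If $k\in S$, at least one of the two Hessians is $I$, so the product is symmetric. If $k\notin S$, it is not symmetric at the center of $B_k$. Finally, $\|J(V)-\frac12I\|\le\frac12\cdot\frac25\cdot\frac54=\frac14$. ∎

## 5. Conservatism and Linearization

We now turn to Question 2.

**Definition 7.** Let $\Lambda$ be symmetric with eigenspaces $E_1,\dots,E_r$, and let $y_a$ be the component of $y$ in $E_a$. A *$\Lambda$-potential* is an analytic function near $0$ of the form
$$\psi(y)=\tfrac12\|y\|^2+\sum_{a=1}^r\sum_{d\ge3}\psi_{a,d}(y_a),$$
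where $\psi_{a,d}$ is a homogeneous polynomial of degree $d$ on $E_a$, and
$$[\nabla^2\psi_{a,d},\nabla^2\psi_{a,e}]\equiv0\quad\text{for all }a,d,e.\tag{5}$$

This notion depends only on the eigenspaces of $\Lambda$. In the next theorem it therefore involves neither $k$ nor $\gamma$.

**Theorem 8.** *Let $f$ be analytic with a critical point $x^*$, let $V=I-\gamma\nabla f$, and fix $k\ge2$. Suppose the eigenvalues of $\Lambda=I-\gamma\nabla^2f(x^*)$ satisfy $0<|\lambda_i|<1$. If $k$ is odd, suppose also that $\lambda_i\ne-\lambda_l$ for all $i,l$. The following are equivalent.*

1. *$V$ is $k$-conservative.*
2. *$V$ is $\infty$-conservative.*
3. *There is a $\Lambda$-potential $\psi$ such that, for $y$ near $0$,*
$$V(x^*+\nabla\psi(y))=x^*+\nabla\psi(\Lambda y).\tag{6}$$

*The potential is unique. Moreover, every $\Lambda$-potential defines through (6) a map near $x^*$ all of whose iterates are gradients.*

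Suppose $\nabla^2f(x^*)$ has eigenvalues $\mu_i>0$. The theorem covers every $\gamma\in(0,2/\max_i\mu_i)$ except the values $1/\mu_i$ and, for odd $k$, the values $2/(\mu_i+\mu_l)$. Appendix A.2 shows that the exception for odd $k$ cannot be removed. Theorem 2, with polynomial $w$, is the case $\Lambda=\lambda I$ and $\psi=\frac12\|y\|^2+w$.

The proof uses the polynomial $h(a,b)=\sum_{j=0}^{k-1}a^jb^{k-1-j}$.

**Lemma 9.** *Let $a,b,a',b'$ be nonzero reals with $ab=a'b'$ and $h(a,b)=h(a',b')$. Then $\{a',b'\}=\{a,b\}$, or $k$ is odd and $\{a',b'\}=\{-a,-b\}$.*

*Proof.* Write $\{|a|,|b|\}=\{\sqrt{|ab|}\,e^{\pm t}\}$ with $t\ge0$. If $ab>0$, then
$$|h(a,b)|/|ab|^{(k-1)/2}=\sum_{j=0}^{k-1}\cosh((k-1-2j)t).$$
If $ab<0$, this ratio is $\cosh(kt)/\cosh t$ for odd $k$ and $\sinh(kt)/\cosh t$ for even $k$. All three functions are strictly increasing on $[0,\infty)$. So both pairs have the same $t$, and they agree up to a common sign.

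For even $k$, we have $h(-a,-b)=-h(a,b)$. A change of sign then forces $h(a,b)=0$. This gives $b=-a$, and the two sets again coincide. ∎

*Proof of Theorem 8.* Take $x^*=0$ and $\Lambda$ diagonal. Item 2 clearly implies item 1.

If (6) holds, then near $0$,
$$J(V^j)(\nabla\psi(y))=\nabla^2\psi(\Lambda^jy)\,\Lambda^j\,\nabla^2\psi(y)^{-1}.\tag{7}$$
The factors are block diagonal, and they commute by (5). This proves the last assertion, and also that item 3 implies item 2. Since $\psi$ splits over the eigenspaces, $\Lambda^{-j}\nabla\psi(\Lambda^jy)\to y$. Thus
$$(\nabla\psi)^{-1}=\lim_{j\to\infty}\Lambda^{-j}V^j,\tag{8}$$
which gives uniqueness. It remains to derive item 3 from item 1.

*Step 1: splitting.* Write $V=\nabla u$. Call a monomial *mixed* if it contains coordinates $x_i,x_l$ with $\lambda_i\neq\lambda_l$. Suppose the Taylor series of $u$ has a mixed monomial, and let $d\ge3$ be the least degree of one. Write $u=u_0+p+O(\|x\|^{d+1})$, where the polynomial $u_0$ has no mixed monomials and $p=\sum_mc_mx^m$ is mixed of degree $d$. Induction on the number of compositions gives
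$$V^k(x)=(\nabla u_0)^k(x)+\sum_{j=0}^{k-1}\Lambda^{k-1-j}\nabla p(\Lambda^jx)+O(\|x\|^d).$$
The first term has block diagonal Jacobian. For $\lambda_i\ne\lambda_l$, compare the $(i,l)$ and $(l,i)$ entries of $J(V^k)$ in degree $d-2$:
$$\sum_mc_m\big(h(\lambda_i,\lambda^m/\lambda_i)-h(\lambda_l,\lambda^m/\lambda_l)\big)\,\partial_i\partial_lx^m=0.$$

Choose $m,i,l$ with $c_m\ne0$, $m_i,m_l\ge1$ and $\lambda_i\ne\lambda_l$. The nonzero monomials $\partial_i\partial_lx^m$ are linearly independent, so the two values of $h$ agree. Since $d\ge3$, we have $|\lambda^m/\lambda_i|<|\lambda_l|$. Lemma 9 now gives $\lambda_l=\lambda_i$, or $k$ odd and $\lambda_l=-\lambda_i$. Both are excluded.

Hence $V$ is a product of maps on the eigenspaces, each conservative and $k$-conservative. We may therefore assume $\Lambda=\lambda I$.

*Step 2: linearization.* We apply the classical construction of Koenigs (1884). Choose $q$ with $q^2<|\lambda|<q<1$. On a small complex ball, $\|V(x)\|\le q\|x\|$ and $V(x)-\lambda x=O(\|x\|^2)$. Consecutive terms of the sequence $\lambda^{-j}V^j$ thus differ by $O((q^2/|\lambda|)^j)$.

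The limit $\Phi$ is analytic, with $J(\Phi)(0)=I$ and $\Phi\circ V=\lambda\Phi$. Its local inverse $\Psi$ satisfies $V^j(\Psi(y))=\Psi(\lambda^jy)$.

Write $K=J(\Psi)=\sum_{d\ge0}K_d$, with $K_d$ homogeneous of degree $d$ and $K_0=I$. Then
$$K(y)^\top J(V^j)(\Psi(y))\,K(y)=\lambda^jK(y)^\top K(\lambda^jy).$$
So $K(y)^\top K(sy)$ is symmetric for $s=\lambda$ and $s=\lambda^k$. Put $B_{d,e}=K_d^\top K_e-K_e^\top K_d$. The terms of degree $N$ give
$$\sum_{0\le d<N/2}(s^{N-d}-s^d)\,B_{d,N-d}=0,\qquad s\in\{\lambda,\lambda^k\}.\tag{9}$$

*Step 3: commutation.* We prove by induction on $N$ that $B_{d,e}=0$ whenever $d+e=N$. Since $B_{d,d}=0$ and $B_{e,d}=-B_{d,e}$, only $d<N/2$ matters, and the case $N=0$ is trivial.

Assume the claim below $N$. From $B_{0,e}=0$, each $K_e$ with $e<N$ is symmetric. Consequently $K_d$ and $K_e$ commute when $d+e<N$. Set
$$C_d=(\lambda^{N-d}-\lambda^d)B_{d,N-d},\qquad h_d=h(\lambda^d,\lambda^{N-d}).$$
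The two equations (9) read $\sum_dC_d=0$ and $\sum_dh_dC_d=0$. Eliminating $C_0$,
$$\sum_{1\le d<N/2}(h_d-h_0)\,C_d=0.\tag{10}$$
Every coefficient $h_d-h_0$ is nonzero by Lemma 9.

At each real $y$, the summands of (10) are pairwise orthogonal in the Frobenius inner product. Indeed, $C_d$ is a multiple of $[K_d,K_{N-d}]$ for $d\ge1$. If $1\le d<e<N/2$, then $K_d$ commutes with both $K_e$ and $K_{N-e}$, and hence with the antisymmetric matrix $X=[K_e,K_{N-e}]$. Therefore
$$\operatorname{tr}\big([K_d,K_{N-d}]X\big)=\operatorname{tr}\big(K_{N-d}[X,K_d]\big)=0.$$
So $C_d=0$ for $d\ge1$, and then $C_0=0$. As $\lambda^{N-d}\ne\lambda^d$, the induction is complete.

All $K_d$ are thus symmetric and commute. Hence $\Psi=\nabla\psi$ for a $\Lambda$-potential $\psi$. ∎

**Corollary 10.** *In Theorem 8, suppose $\nabla^2f(x^*)$ has distinct eigenvalues. Then $V$ is $k$-conservative if and only if $f(x)=\sum_i\sigma_i(\langle x,u_i\rangle)$ for an orthonormal basis $u_1,\dots,u_n$ and univariate functions $\sigma_i$.*

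*Proof.* By Step 1, the mixed second derivatives of $f$ in the eigenbasis vanish near $x^*$, and so everywhere. Conversely, for such $f$ every iterate of $V$ acts coordinatewise and is conservative. ∎

For strongly convex losses the linearization is global. If all iterates are assumed conservative, it does not require analyticity.

**Proposition 11.** *Let $f$ be smooth with $0\prec\alpha I\preceq\nabla^2f\preceq\beta I$ and minimizer $x^*$. Let $0<\gamma<1/\beta$, and define $V,\Lambda$ as above. Then $V$ is $\infty$-conservative if and only if (6) holds on $\mathbb R^n$ for a $C^2$ function $\psi$ such that $\nabla\psi$ is a $C^1$ diffeomorphism and, for each $y$, the matrices $\Lambda$ and $\nabla^2\psi(\Lambda^jy)$, $j\ge0$, all commute.*

*If $f$ is analytic, $\psi$ can be taken to be an analytic extension of the potential in Theorem 8.*

*Proof.* Take $x^*=0$. Sufficiency follows from (7).

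Suppose $V$ is $\infty$-conservative. The matrices $A_j$ in (1) are positive definite. We show that $[A_0,A_l]=0$ at every $x$, by induction on $l\ge1$. By the inductive hypothesis, $B=A_{l-1}\cdots A_1$ is symmetric and commutes with $A_0$ and $A_l$. Symmetry of $A_lBA_0$ then gives $B[A_l,A_0]=0$, as required. So the $A_j$ commute with each other and with their limit $\Lambda$.

It follows that $J(\Lambda^{-j}V^j)=\prod_{i<j}\Lambda^{-1}A_i$ is positive definite. Since $V$ is a contraction, $\|A_i-\Lambda\|$ decays geometrically, uniformly on bounded sets. The product therefore converges locally uniformly to a positive definite limit.

Thus $\Phi=\lim_j\Lambda^{-j}V^j$ is $C^1$ and injective, with $\Phi\circ V=\Lambda\Phi$. The map $V$ is onto because $\gamma\nabla f$ is a contraction. So the image of $\Phi$ is a neighborhood of $0$ invariant under $\Lambda^{-1}$, and it must be $\mathbb R^n$.

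The inverse of $\Phi$ has symmetric Jacobian, so it is a gradient $\nabla\psi$. At $y=\Phi(x)$ we have $\nabla^2\psi(\Lambda^jy)^{-1}=\prod_{i\ge j}\Lambda^{-1}A_i$, which gives the commutation.

For analytic $f$, (8) identifies $\Phi$ near $0$. The identity $\Phi=\Lambda^{-j}\Phi\circ V^j$ then shows that $\Phi$ is analytic everywhere. ∎

## 6. Surrogate Losses and Convergence Rates

We return to the update (2).

**Theorem 12.** *Fix $\gamma>0$. Suppose each $f_c$ is analytic and has a critical point $x_c^*$ with $\Lambda_c:=I-\gamma\nabla^2f_c(x_c^*)\succ0$.*

1. *If every client satisfies (4), then FedAvg is gradient descent on a surrogate loss, for all weights and all numbers of local steps.*
2. *Otherwise, for almost every choice of weights, $V_s$ is non-conservative for all $k_1,\dots,k_C\ge2$.*

*Suppose further that $0\prec\alpha I\preceq\nabla^2f_c\preceq\beta I$ and $\gamma<1/\beta$. Then case 1 occurs exactly when each $V_c$ has the form (6) for a $\Lambda_c$-potential $\psi_c$. In that case the $\psi_c$ extend to $\mathbb R^n$, and with $y_c=(\nabla\psi_c)^{-1}(x-x_c^*)$,*
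$$f_s(x)=\sum_c\omega_c\int_0^1\big\langle\nabla\psi_c(ty_c)-\nabla\psi_c(t\Lambda_c^{k_c}y_c),\ \nabla^2\psi_c(ty_c)\,y_c\big\rangle\,dt.\tag{11}$$
*Put $\mu=1-\sum_c\omega_c(1-\gamma\alpha)^{k_c}$ and $L=1-\sum_c\omega_c(1-\gamma\beta)^{k_c}$. Then $f_s$ has a unique minimizer $x_s^*$, and for $\eta=2/(\mu+L)$,*
$$\|x_t-x_s^*\|\le\Big(\frac{L-\mu}{L+\mu}\Big)^t\|x_0-x_s^*\|.\tag{12}$$

*Proof.* Item 1 follows from Theorem 4.

For item 2, fix $k_1,\dots,k_C\ge2$. The map sending $\omega\in\mathbb R^C$ to the function $J(V_s)-J(V_s)^\top$ is linear, and it is nonzero by Theorem 4. Its kernel meets the simplex of weights in a null set. There are only countably many choices of the $k_c$.

The normal form follows from Theorem 8 and Proposition 11. Integrating the conservative field $I-V_c^{k_c}$ along the path $t\mapsto x_c^*+\nabla\psi_c(ty_c)$ gives (11).

The factors in (1) commute and have spectra in $[1-\gamma\beta,1-\gamma\alpha]$. Hence $\mu I\preceq\nabla^2f_s\preceq LI$. So $\|I-\eta\nabla^2f_s\|\le(L-\mu)/(L+\mu)$, which gives (12). ∎

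The rate (12) matches the one Charles and Konečný (2021) obtained for quadratics. The eigenvalue argument behind it is that of Charles and Rush (2021, Proposition 5), and linear convergence by itself needs no conservatism (Malinovskiy et al., 2020). The new parts of Theorem 12 are the exact criterion, the converse, and the formula (11). In particular, the convergence theorems of Charles and Rush assume that all of $V_c,\dots,V_c^k$ are conservative. In our setting any one iterate beyond the first suffices.

## 7. Summary and Open Problems

Under the hypotheses of Theorem 4, conservatism of a client's update does not depend on the number $k\ge2$ of local steps, although it can depend on the learning rate. At a non-degenerate minimizer, Theorem 8 parametrizes the admissible losses by potentials. Several questions remain.

**The Geometric Perspective.** We have reduced Question 2 to the quadratic equations (5), but have not listed their solutions. Any single homogeneous polynomial is one, and Frisch et al. (2012) give families involving several degrees. What are all the solutions in bounded degree?

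**The Optimization Perspective.** Theorem 12 allows the non-conservative parts of different clients to cancel for exceptional weights. Can this happen for logistic regression? We also have no normal form when $\Lambda$ is singular or the minimizer is degenerate.

**The Dynamical Systems Perspective.** Does Theorem 4 remain true for maps without fixed points, if $J(V)$ is positive definite on all of $\mathbb R^n$?

## Appendix A. Worked Examples

### A.1 An Isolated Learning Rate

Let $z_1=(1,0)$ and $z_2=(1,1)$, and put
$$w(y)=\tfrac14\big(\langle y,z_1\rangle^4+\langle y,z_2\rangle^4\big),\qquad f=\tfrac34M_w+\tfrac12\|\cdot\|^2.$$
Theorem 2 applies with $\lambda=\gamma=1/2$.

Now take any $\gamma\in(0,1)$, and put $\lambda=1-\gamma$ and $V=I-\gamma\nabla f$. Write $x=y+\nabla w(y)$ and $V(x)=y'+\nabla w(y')$. Then
$$y'=\lambda y+\nu\nabla w(y)+O(\|y\|^5),\qquad\nu=\lambda-\tfrac34\gamma-\lambda^3=\gamma\big(\lambda+\lambda^2-\tfrac34\big).$$
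Since $\nabla^2M_w(x)=I-(I+\nabla^2w(y))^{-1}$, condition (4) requires $\nabla^2w(y)$ and $\nabla^2w(y')$ to commute.

At $y=(t,0)$ we have $\langle y',z_1\rangle=\lambda t+2\nu t^3+O(t^5)$ and $\langle y',z_2\rangle=\lambda t+3\nu t^3+O(t^5)$. Thus
$$[\nabla^2w(y),\nabla^2w(y')]=\big(18\lambda\nu t^6+O(t^8)\big)\,[z_1z_1^\top,z_2z_2^\top].$$
The last commutator is nonzero. So (4) forces $\nu=0$, that is, $\gamma=1/2$. Since $J(V)(0)=\lambda I\succ0$, Theorem 4 rules out every $k\ge2$ at the other learning rates in $(0,1)$.

### A.2 A Loss With Only Odd Conservative Iterates

Fix $\lambda\in(0,1)$ and set
$$R=\operatorname{diag}(1,-1),\qquad w=y_1^6-y_2^6+y_1^2y_2^4-y_1^4y_2^2,\qquad\Psi=I+R\nabla w.$$
The symmetric part of $R\nabla^2w$ is diagonal, with entries
$$30y_1^4-12y_1^2y_2^2+2y_2^4\ge0,\qquad30y_2^4-12y_1^2y_2^2+2y_1^4\ge0.$$
So $\Psi$ is strongly monotone, and it is an analytic diffeomorphism with $1$-Lipschitz inverse. It commutes with $R$ because $w$ is even in each variable.

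Let $V=\Psi\circ\lambda R\circ\Psi^{-1}$. Homogeneity gives $V^j=R^j\big(\lambda^{5j}I+(\lambda^j-\lambda^{5j})\Psi^{-1}\big)$. Therefore
$$J(V^j)(\Psi(y))=\lambda^{5j}R^j+(\lambda^j-\lambda^{5j})\,R^j\big(R+\nabla^2w(y)\big)^{-1}R.$$
For odd $j$ this matrix is symmetric. For even $j$ it is symmetric only where $\partial_1\partial_2w=8y_1y_2(y_2^2-y_1^2)$ vanishes. Hence $V$ is $j$-conservative exactly for odd $j$.

Moreover $\|J(V)\|\le\lambda$. So $V=I-\nabla f$ for an analytic $f$ with $\alpha I\preceq\nabla^2f\preceq\beta I$, where $\alpha=1-\lambda$ and $\beta=1+\lambda$. The learning rate here is the classical choice $2/(\alpha+\beta)=1$.

## Appendix B. Deferred Proofs

### B.1 Proof of Theorem 3

Discard any zero vectors $z_i$. The map $V$ is the product of a map on the span of the data and a scalar map on its orthogonal complement. We may therefore assume that the data span $\mathbb R^n$. Grouping parallel examples gives
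$$V(x)=cx+\sum_ig_i(\langle x,u_i\rangle)\,u_i,$$
with pairwise non-parallel unit vectors $u_i$. If these are orthogonal, $V$ acts coordinatewise and is $\infty$-conservative. For the converse, assume that $V$ is $k$-conservative.

Up to a common nonzero factor, each $g_i$ is a sum of functions $t\mapsto-s/(1+e^{st})$ with $s\in\mathbb R\setminus\{0\}$. Such a function has a simple pole of residue $1$ at each odd multiple of $\pi\sqrt{-1}/s$. The poles cannot cancel, so $g_i$ has an unbounded set of poles, none of them real.

Also $\det J(V)\not\equiv0$. If $c\ne0$, then $J(V)\to cI$ along a generic real ray. If $c=0$, then $J(V)$ is definite.

*Complex extension.* Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^n$. A *polar hyperplane of type $i$* is a set $\{\langle x,u_i\rangle=p\}$, where $p$ is a pole of $g_i$. These hyperplanes form a locally finite family, and $V$ is holomorphic on the complement $\Omega$ of their union.

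Put $\Omega_0=\mathbb C^n$ and $\Omega_{r+1}=\{x\in\Omega_r:V^r(x)\in\Omega\}$. Each step removes an analytic subset that misses $\mathbb R^n$. So every $\Omega_r$ is open, dense and connected, and contains $\mathbb R^n$. By the identity theorem, $J(V^k)$ is symmetric on $\Omega_k$.

Call a point of a polar hyperplane $H$ *good* if it has a neighborhood $U$ that meets no other polar hyperplane and satisfies $\det J(V)\ne0$ on $U\setminus H$. Good points are dense in $H$. Indeed, away from the other hyperplanes, $\det J(V)$ is locally an integer power of $\langle x,u_i\rangle-p$ times a holomorphic function that does not vanish identically on $H$.

*Claim.* Let $q$ be good of type $i$, and let $\langle u_i,u_j\rangle\ne0$, where $j=i$ is allowed. Then there are points $q'\in\Omega$ arbitrarily near $q$ such that $J(V)(q')$ is invertible and $V(q')$ is good of type $j$.

To see this, note that $t\mapsto\langle V(q+tu_i),u_j\rangle$ has a pole at $0$. On any small punctured disc it takes every sufficiently large value, including a pole of $g_j$. At the corresponding point $V$ is a local biholomorphism, so a small perturbation makes the image good. This proves the claim.

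*Conclusion.* For every $r\ge0$ there is $\bar x\in\Omega_r$ such that $G=J(V^r)(\bar x)$ is invertible and $V^r(\bar x)$ is good of type $i$. For $r=0$, take any good point. For the inductive step, apply the claim with $j=i$ and pull $q'$ back by the local inverse of $V^r$.

Fix such a point for $r=k-2$, and let $\langle u_i,u_j\rangle\ne0$. The claim gives points $x_\nu\to\bar x$ in $\Omega_{k-1}$ with $V^{k-1}(x_\nu)$ good of type $j$.

As $y\in\Omega$ approaches a good point of type $j$, we have $J(V)(y)/g_j'(\langle y,u_j\rangle)\to u_ju_j^\top$. Letting $x\to x_\nu$ within $\Omega_k$ in (1) shows that
$$u_ju_j^\top\;J(V)(V^r(x_\nu))\;J(V^r)(x_\nu)$$
is symmetric. Divide by $g_i'(\langle V^r(x_\nu),u_i\rangle)$ and let $\nu\to\infty$. Then $\langle u_i,u_j\rangle\,u_j(G^\top u_i)^\top$ is symmetric.

The nonzero vector $G^\top u_i$ is therefore parallel to every $u_j$ that is not orthogonal to $u_i$, including $u_i$ itself. Hence $\langle u_i,u_j\rangle=0$ for all $j\ne i$. ∎

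### B.2 Proof of Lemma 5

Each $g=O(1)$ differs by $o(1)$ from a unique real number, its *standard part*. Since $\tau$ preserves the order and fixes $\mathbb R$, we have $\tau g=g+o(1)$ for such $g$. Since $\tau h\asymp h$, the automorphism also preserves the classes $O(h)$ and $o(h)$.

Decompose $\mathbb K^n$ into as many nonzero orthogonal summands as possible, subject to two conditions: each summand is a sum of eigenspaces of $A$, and its orthogonal projection is fixed by $\tau$. It suffices to show that $A$ is scalar on each summand.

Suppose it is not scalar on a summand $E$. Every $\tau^jA$ preserves $E$. We restrict all matrices to $E$, and write $I$ for the projection onto $E$.

*Step 1: clustering the eigenvalues.* Write $A=m(I+\delta S)$ with $m>0$ and $0<\delta=O(1)$, where $S$ has smallest eigenvalue $0$ and largest eigenvalue $1$. Group the eigenvalues of $S$ by their standard parts $0=s_1<\dots<s_r=1$. Let $Q_1,\dots,Q_r$ be the corresponding orthogonal projections, which have $O(1)$ entries. Put
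$$T=\sum_as_aQ_a,\qquad W=S-T,\qquad Z=\tau T-T.$$
Then $W=o(1)$, and $W$ commutes with each $Q_a$. Each $Q_a$ is a real polynomial in $T$.

Let $\varepsilon=o(1)$ be the largest absolute value of an entry of $Z$. If $\varepsilon=0$, then $\tau$ fixes every $Q_a$, contradicting maximality. So $\varepsilon>0$.

Write $X^{ab}=Q_aXQ_b$. The real polynomial $q(t)=\prod_a(t-s_a)$ annihilates both $T$ and $\tau T=T+Z$. The $(a,a)$ block of $q(T+Z)=0$ gives $q'(s_a)Z^{aa}=O(\varepsilon^2)$. Since $Z$ is symmetric, it follows that
$$Z^{ab}\text{ is not }o(\varepsilon)\text{ for some }a<b.\tag{13}$$

*Step 2: the motion of the clusters.* Let $\rho>0$ be the standard part of $\tau\varepsilon/\varepsilon$. Since $Z/\varepsilon=O(1)$, we have $\tau Z=\rho Z+o(\varepsilon)$. For $0\le j<k$, therefore,
$$\tau^jT=T+\theta_jZ+o(\varepsilon),\qquad\theta_j=\sum_{i=0}^{j-1}\rho^i.$$
In particular $\tau^jQ_a=Q_a+O(\varepsilon)$.

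For $a\ne b$ we have $(\tau^jQ_a)(\tau^jW)(\tau^jQ_b)=0$. Together with $\tau^jW=o(1)$, this gives $(\tau^jW)^{ab}=o(\varepsilon)$. So $S_j=\tau^jS$ has blocks
$$S_j^{aa}=s_aQ_a+o(1),\qquad S_j^{ab}=\theta_jZ^{ab}+o(\varepsilon)\quad(a\ne b).$$
Terms with two off-diagonal blocks are $O(\varepsilon^2)$. Hence, for $a\ne b$,
$$(S_{j_1}\cdots S_{j_l})^{ab}=\Big(\sum_{p=1}^ls_a^{p-1}\,\theta_{j_p}\,s_b^{l-p}\Big)Z^{ab}+o(\varepsilon).\tag{14}$$

*Step 3: no cancellation.* Fix $a<b$ as in (13), and let $\delta_j=\tau^j\delta\asymp\delta$. By hypothesis,
$$N=(I+\delta_{k-1}S_{k-1})\cdots(I+\delta_0S_0)$$
is symmetric. In the expansion of $N-N^\top$, the terms with fewer than two factors $S_j$ cancel exactly. Every other term has a coefficient that is $O(\delta^2)$. Summing (14) gives
$$0=(N-N^\top)^{ab}=\kappa Z^{ab}+o(\delta^2\varepsilon),\tag{15}$$
where, with $u_i=1+\delta_is_a$ and $v_i=1+\delta_is_b$ for $0\le i<k$,
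$$\kappa=\sum_{j=0}^{k-1}\theta_j\delta_j\Big(\prod_{i>j}u_i\prod_{i<j}v_i-\prod_{i>j}v_i\prod_{i<j}u_i\Big).$$

For $0\le j\le k$, set $G_j=\prod_{i\ge j}u_i\prod_{i<j}v_i+\prod_{i\ge j}v_i\prod_{i<j}u_i$. Using $v_j-u_j=\delta_j(s_b-s_a)$ and summing by parts,
$$
\begin{aligned}
(s_b-s_a)\kappa&=\sum_{j=0}^{k-1}\theta_j(G_{j+1}-G_j)=\sum_{j=1}^{k-1}\rho^{j-1}(G_k-G_j)\\
&=\sum_{j=1}^{k-1}\rho^{j-1}\Big(\prod_{i\ge j}v_i-\prod_{i\ge j}u_i\Big)\Big(\prod_{i<j}v_i-\prod_{i<j}u_i\Big).
\end{aligned}
$$
Since $v_i>u_i\ge1$, every term is positive. The term $j=1$ is at least $\delta_0\delta_1(s_b-s_a)^2$. So $\kappa\ge c\,\delta^2$ for some real $c>0$. Then (15) gives $Z^{ab}=o(\varepsilon)$, contradicting (13). ∎
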